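# THE WORST-CASE ORDER OF THE REGULARIZED GAP FUNCTION AFTER A QUADRATICALLY CONVERGENT NEWTON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a variational inequality whose mapping is continuously differentiable with a positive definite Jacobian, and suppose that Newton's method converges quadratically. Taji (2008) showed that a Newton step from distance $r$ to the solution reduces the regularized gap function to $O(r^3)$. We determine how far this estimate can be improved under the same hypotheses. The gap is always $o(r^3)$, but no prescribed faster rate holds, even in the plane. For an $\alpha$-Hölder Jacobian the best general order is $3+\alpha$. For every closed convex set, we give a necessary and sufficient geometric condition for a given order to hold. For continuously differentiable mappings, the worst-case order is $3$ on the exponential cone, and it is $3+1/(2^{n-2}-1)$ over the sets in $\Re^n$, $n\ge3$, defined by linear matrix inequalities. We also characterize when the hypothesis of quadratic convergence holds automatically.

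**Keywords:** Nonlinear programming, variational inequality, Newton's method, regularized gap function, lower bound, error bound

## 1. Introduction

Let $S\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ have Jacobian $J$. We consider a solution $x^*\in S$ of the variational inequality

$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in S.\tag{1.1}$$

Newton's method moves from $x$ to the point $N(x)\in S$ determined by

$$\langle F(x)+J(x)(N(x)-x),\,z-N(x)\rangle\ge0\quad\text{for all }z\in S.\tag{1.2}$$

Taji, Fukushima and Ibaraki [11] globalized this iteration by a line search on Fukushima's regularized gap function $f$ [2]. Their proof of a quadratic rate required a polyhedral $S$ and strict complementarity. Taji removed both requirements by means of the following estimate [10, Theorem 3.1]. If $J$ is continuous and positive definite near $x^*$ and

$$\|N(x)-x^*\|=O(\|x-x^*\|^2),\tag{1.3}$$

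then

$$f(N(x))=O(\|x-x^*\|^3).\tag{1.4}$$

The exponent three may look like a loss in the proof. Without constraints, (1.3) gives the order four. It also gives the order four on every $S$ for the D-gap function, which is locally comparable to the squared error [8, 12]. Recent work on unit steps under weak smoothness, such as [4], concerns other merit functions. We know of no earlier lower bound for (1.4) other than the one supplied by the unconstrained case.

In this paper, we show that the exponent three is optimal, and we identify the geometry that decides the exponent on a given set. Assume Taji's hypotheses, including (1.3), and let $J$ be $\alpha$-Hölder continuous, where $\alpha=0$ means continuous. The largest order that can replace three in (1.4), for all such problems on the indicated sets, is as follows.

| Constraint sets | Best order |
|---|---|
| All closed convex sets | $3+\alpha$ |
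| The exponential cone in $\Re^3$ | $3+\alpha$ |
| Linear matrix inequalities in $n\ge3$ variables | $\min\{4,\ 2+(1+\alpha)/(1-2^{2-n})\}$ |
| Polyhedra | $4$ |

Theorem 3.1 gives an exact criterion for arbitrary sets. When $S$ agrees with its tangent cone to second order, Theorem 3.3 shows that each order in $(3+\alpha,4]$ is equivalent to a Hölder error bound for the critical cone. On such sets the order can fall below four only if both of the assumptions removed in [10] fail. Theorem 3.4 determines when (1.3) holds for every mapping. All lower bounds are realized along Newton sequences of globally strongly monotone mappings.

The general upper bound $3+\alpha$ is a simple refinement of the calculation in [10]. Our contribution lies in the lower bounds and the equivalences. We use Minty's parametrization of a monotone graph [6] and Sturm's argument for error bounds of matrix inequalities [9]. The failure of Hölder error bounds on the exponential cone is known from [5]. That growth conditions accelerate Newton-type methods is also known [1, 7], so the new part of Theorem 3.4 is the necessity of its growth condition.

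Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\mathrm{Proj}$ is the Euclidean projection. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the varying points and indices, and $a\asymp b$ if also $b\lesssim a$. Positive definite Jacobians need not be symmetric.

## 2. Preliminaries

Fix a symmetric positive definite matrix $G$. The regularized gap function is

$$f(x)=\max_{z\in S}\Big\{\langle F(x),x-z\rangle-\tfrac12\langle x-z,G(x-z)\rangle\Big\}.\tag{2.1}$$

The algorithm GNEW of [11] takes the full step $x^{k+1}=N(x^k)$ whenever $f(N(x^k))\le\gamma f(x^k)$, where $\gamma\in(0,1)$ is fixed. Otherwise it performs a line search.

We translate the solution to $x^*=0$. We then fix the set $S\ni0$ and a vector $\nu$, the value of $F(0)$, with $\langle\nu,z\rangle\ge0$ for all $z\in S$.

**Definition 2.1** Let $0\le\alpha\le1$. The class $\mathcal F_\alpha$ consists of the mappings $F$ that are continuously differentiable near $0$, with $F(0)=\nu$ and $J(0)$ positive definite. If $\alpha>0$, we also require $J$ to be $\alpha$-Hölder continuous near $0$. The subclass $\mathcal Q_\alpha$ consists of those $F$ for which $N(x)=O(\|x\|^2)$. An order $\kappa>0$ is *valid* if $f(N(x))=O(\|x\|^\kappa)$ as $x\to0$ for every $F\in\mathcal Q_\alpha$.

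Thus [10, Theorem 3.1] says that the order three is always valid. Our geometric objects are

$$E(y)=\langle\nu,y\rangle+\|y\|^2,\qquad \Gamma(S)=\{(y,\xi)\mid y\in S,\ \langle\nu-\xi,z-y\rangle\ge0\text{ for all }z\in S\}.$$

The set $\Gamma(S)$ contains $(0,0)$. It is monotone, that is, $\langle\xi-\xi',y-y'\rangle\ge0$ for any two of its pairs. Taking $z=0$ gives

$$0\le\langle\nu,y\rangle\le\langle\xi,y\rangle\quad\text{for all }(y,\xi)\in\Gamma(S).\tag{2.2}$$

For $\lambda>0$ and $w\in\Re^n$, exactly one pair in $\Gamma(S)$ satisfies $y+\lambda\xi=w$, namely

$$y=\mathrm{Proj}_S(w-\lambda\nu),\qquad\xi=(w-y)/\lambda.\tag{2.3}$$

This is Minty's parametrization. By monotonicity, both $y$ and $\lambda\xi$ are $1$-Lipschitz functions of $w$. They vanish at $w=0$.

**Lemma 2.1** *Let $F\in\mathcal F_\alpha$.*

*(a) We have $f(y)\asymp E(y)$ for $y\in S$ near $0$.*

*(b) For $x$ near $0$, there is a $\xi$ with $(N(x),\xi)\in\Gamma(S)$ such that $\|N(x)\|+\|\xi\|$ is both $O(\|x\|^{1+\alpha})$ and $o(\|x\|)$. Moreover,*

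$$f(N(x))\lesssim\|N(x)\|\,(\|N(x)\|+\|\xi\|).\tag{2.4}$$

**Proof.** Let $\mu>0$ be a modulus of strong monotonicity of $F$ near $0$. Since $\langle\nu,z\rangle\ge0$ on $S$, (2.1) gives

$$f(y)\le\langle\nu,y\rangle+\tfrac12\|G^{-1}\|\,\|F(y)-\nu\|^2\lesssim E(y),$$

as in [10, Lemma 3.1]. Choosing $z=(1-t)y$ with $t=\min\{1,\mu/\|G\|\}$ gives $f(y)\ge t\langle\nu,y\rangle+\frac12t\mu\|y\|^2$. This proves (a).

For (b), put $y=N(x)$, $e=\nu-F(x)+J(x)x$ and $\xi=e-J(x)y$. Then $(y,\xi)\in\Gamma(S)$ by (1.2), and (2.2) gives $\mu\|y\|\le\|e\|$. Hence $\|y\|+\|\xi\|\lesssim\|e\|$, and $\|e\|$ is $O(\|x\|^{1+\alpha})$ and $o(\|x\|)$. Finally, (2.4) follows from (a) and (2.2). $\square$

Let $K$ be the tangent cone of $S$ at $0$, that is, the closure of $\bigcup_{t>0}tS$. Let $C=K\cap\nu^\perp$ be the critical cone.

**Definition 2.2** The set $S$ has *second-order contact* if $\mathrm{dist}(h,S)\lesssim\|h\|^2$ for small $h\in K$. The *error bound with exponent* $\theta\in(0,1]$ holds if

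$$\mathrm{dist}(h,C)\lesssim\langle\nu,h\rangle^\theta\quad\text{for all }h\in K\text{ with }\|h\|=1.\tag{2.5}$$

*Strict complementarity* holds if $C$ is a linear subspace.

For polyhedral $S$, the last notion agrees with [10, Definition 2.1]. Polyhedra and cones with vertex $0$ have second-order contact. An error bound implies the error bounds with all smaller exponents.

## 3. Main Results

We begin with a converse of Lemma 2.1(b). It is easy to prescribe the Newton step at isolated points. The difficulty is that (1.3) must hold at all points in between.

**Lemma 3.1** *Let $(y_j,\xi_j)\in\Gamma(S)$ with $y_j\ne0$, and let $0<r_j\to0$. Suppose that $\|y_j\|+\|\xi_j\|$ is both $O(r_j^{1+\alpha})$ and $o(r_j)$. Then there are a mapping $F\in\mathcal F_\alpha$, continuously differentiable and strongly monotone on $\Re^n$, and a sequence $x^{k+1}=N(x^k)$ in $S$ converging to $0$, such that*

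$$\|x^{2i}\|=r_{j_i},\qquad x^{2i+1}=y_{j_i}$$

*for some indices $j_0<j_1<\cdots$. If $y_j=O(r_j^2)$, then $F\in\mathcal Q_\alpha$. If $S$ contains a point $u\ne0$ with $\langle\nu,u\rangle=0$, then the points $x^{2i}$ can be taken on the segment $[0,u]$.*

**Proof.** *Step 1: paths in $\Gamma(S)$.* Call $\varepsilon=\|y\|+\|\xi\|$ the size of a pair $(y,\xi)\in\Gamma(S)$. If $y\ne0$, put $\lambda=\|y\|/\varepsilon$ and $w=y+\lambda\xi$, so that $\|w\|\le2\|y\|$. Applying (2.3) to $tw$, $0\le t\le1$, gives a path in $\Gamma(S)$ from $(0,0)$ to $(y,\xi)$. Its first component has Lipschitz constant $2\|y\|$, and its second has Lipschitz constant $2\varepsilon$.

*Step 2: the sequence.* We choose $x^0\in S$ and pairs $(x^k,\eta^k)\in\Gamma(S)$ for $k\ge1$. Write $s_k=\|x^k\|$, and let $\varepsilon_k$ be the size of $(x^{k+1},\eta^{k+1})$. We arrange that $0<s_k\le1$ and

$$\varepsilon_k\le2^{-k}s_k/100\ \text{ for all }k,\qquad\varepsilon_k\le s_k^2\ \text{ for odd }k.\tag{3.1}$$

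For a sufficiently large $j_0$, take $x^0\in[0,y_1]$ with norm $r_{j_0}$, and put $(x^1,\eta^1)=(y_{j_0},\xi_{j_0})$.

Suppose that $x^k$ has been chosen, where $k=2i-1$. The given pairs tend to zero. Hence one of them, say $(y_l,\xi_l)$, has a path on which all sizes are at most $2^{-k}s_k^2/100$. Choose $j_i>j_{i-1}$ so large that $r_{j_i}\le\|y_l\|$ and the size of $(y_{j_i},\xi_{j_i})$ is at most $2^{-k-1}r_{j_i}/100$. By continuity, the path contains a pair $(x^{k+1},\eta^{k+1})$ with $\|x^{k+1}\|=r_{j_i}$. Put $(x^{k+2},\eta^{k+2})=(y_{j_i},\xi_{j_i})$.

If $u$ is given, we use the pairs $(tu,0)\in\Gamma(S)$ with small $t>0$ at the even indices instead. In either case (3.1) holds, $\varepsilon_k\lesssim s_k^{1+\alpha}$, and $s_{k+1}\le s_k/100$.

*Step 3: the mapping.* The intervals $I_k=[s_k/2,3s_k/2]$ are disjoint. For $s\in I_k$, put $\tau_k(s)=2(s-s_k)/s_k$. Let $(\bar y(s),\bar\xi(s))$ be the point with parameter $1-|\tau_k(s)|$ on the path to $(x^{k+1},\eta^{k+1})$. Outside the intervals, let it be $(0,0)$. The function $e=\bar y+\bar\xi$ is continuous. On $I_k$ it has Lipschitz constant $8\varepsilon_k/s_k$, and

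$$\|e(s)\|\le4\varepsilon_k,\qquad\|\bar y(s)\|\le2s_{k+1}.$$

Define

$$P_0(s)=s\int_0^s\frac{e(t)}{t^2}\,dt.$$

Then $sP_0'-P_0=e$, and (3.1) gives $\|P_0'(s)\|\le14\sum_{s_k\le2s}\varepsilon_k/s_k<1$.

Let $\chi_k=(1-\tau_k^2)^2$ on $I_k$ and $\chi_k=0$ elsewhere. Thus $\chi_k(s_k)=1$, $\chi_k'(s_k)=0$ and $|\chi_k'|\le4/s_k$. Put

$$b_k=\frac{\langle x^k,x^{k+1}\rangle}{s_k}P_0'(s_k),\qquad P=P_0-\sum_kb_k\chi_k,\qquad F(x)=\nu+x+P(\|x\|).$$

Since $\|b_k\|\le s_{k+1}\le\varepsilon_k$, we have

$$\|P'(s)\|\le18\sum_{s_k\le2s}\frac{\varepsilon_k}{s_k}<\frac12,\tag{3.2}$$

and $P'(s)\to0$ as $s\to0$. Therefore $F$ is continuously differentiable, with $J(0)=I$ and

$$J(x)=I+P'(\|x\|)\,x^T/\|x\|\quad(x\ne0).$$

In particular, $F$ is strongly monotone with modulus $1/2$.

Let $\alpha>0$. By (3.2) and the geometric decrease of $s_k$, we have $\|P'(s)\|\lesssim s^\alpha$. The function $P'$ is locally Lipschitz on $(0,\infty)$. Almost everywhere on $I_k$,

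$$\|P''(s)\|=\|e'(s)/s-b_k\chi_k''(s)\|\lesssim\varepsilon_k/s_k^2\lesssim s^{\alpha-1},$$

and $P''=0$ outside the intervals. Hence $\|J(x)-I\|\lesssim\|x\|^\alpha$, and the local Lipschitz constant of $J$ at $x\ne0$ is $O(\|x\|^{\alpha-1})$. For $\|x'\|\le\|x\|$, use the second estimate if $\|x-x'\|\le\|x\|/2$ and the first otherwise. This gives $\|J(x)-J(x')\|\lesssim\|x-x'\|^\alpha$, so $F\in\mathcal F_\alpha$.

*Step 4: the Newton steps.* Put $s=\|x\|$ and

$$\tilde e=sP'-P=e+\sum_kb_k(\chi_k-s\chi_k').$$

Then $F(x)+J(x)(y-x)=\nu+J(x)y-\tilde e(s)$. Consequently,

$$y=N(x)\iff(y,\ \tilde e(s)-J(x)y)\in\Gamma(S).\tag{3.3}$$

At $x=x^k$ we have $\tilde e(s_k)=x^{k+1}+\eta^{k+1}+b_k$ and $J(x^k)x^{k+1}=x^{k+1}+b_k$. Hence $N(x^k)=x^{k+1}$.

If $s$ lies in no $I_k$, then $\tilde e(s)=0$ and $N(x)=0$. If $s\in I_k$, then $\|\tilde e(s)-e(s)\|\le7s_{k+1}$. Monotonicity, applied to the pair in (3.3) and to $(\bar y,\bar\xi)$, gives

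$$\tfrac12\|y-\bar y\|^2\le\langle\tilde e-e+(I-J(x))\bar y,\ y-\bar y\rangle\le8s_{k+1}\|y-\bar y\|.$$

Thus $\|N(x)\|\le18s_{k+1}$. If $y_j=O(r_j^2)$, then $s_{k+1}\lesssim s_k^2$ for all $k$, and so $F\in\mathcal Q_\alpha$. $\square$

**Remark 3.1** By Lemma 2.1, $f(N(x))=o(\|x\|^2)$ and $f(x)\gtrsim\|x\|^2$ for $x\in S$ near $0$. Hence, for every $G$ and $\gamma$, a tail of the sequence in Lemma 3.1 is a run of GNEW. $\square$

The lemma reduces the question of the order to one about $S$ and $\nu$ alone.

**Theorem 3.1** *Let $0\le\alpha\le1$, and put $\rho(y,\xi)=\|y\|^{1/2}+\|\xi\|^{1/(1+\alpha)}$. An order $\kappa$ is valid if and only if*

$$E(y)\lesssim\rho(y,\xi)^\kappa\quad\text{for all }(y,\xi)\in\Gamma(S)\text{ near }(0,0).\tag{3.4}$$

**Proof.** For $F\in\mathcal Q_\alpha$, the pair in Lemma 2.1(b) satisfies $\rho(N(x),\xi)=O(\|x\|)$. Hence (3.4) is sufficient by Lemma 2.1(a).

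If (3.4) fails, there are pairs $(y_j,\xi_j)\to(0,0)$ in $\Gamma(S)$ with $M_j=E(y_j)/\rho_j^\kappa\to\infty$, where $\rho_j=\rho(y_j,\xi_j)$. Put

$$r_j=\rho_j\min\{M_j^{1/(2\kappa)},\rho_j^{-1/2}\}.$$

Then $r_j\to0$, $\rho_j=o(r_j)$ and $E(y_j)/r_j^\kappa\ge M_j^{1/2}$. Lemma 3.1 gives an $F\in\mathcal Q_\alpha$ with $f(N(x^{2i}))/\|x^{2i}\|^\kappa\to\infty$. $\square$

We now show that Taji's exponent cannot be increased. The exponential cone is the closure of

$$\{x\in\Re^3\mid x_2>0,\ x_3\ge x_2\exp(x_1/x_2)\}.$$

**Theorem 3.2** *Let $0\le\alpha\le1$.*

*(a) The order $3+\alpha$ is always valid. Moreover, $f(N(x))=o(\|x\|^3)$ for every $F\in\mathcal Q_0$.*

*(b) Let $S=\{x\in\Re^2\mid x_2\ge|x_1|^{(3+\alpha)/2}\}$ and $\nu=(0,1)$. If $\alpha>0$, let $\omega\equiv1$. If $\alpha=0$, let $\omega$ be any positive function with $\omega(r)\to0$ as $r\to0$. Then some $F\in\mathcal Q_\alpha$ has a Newton sequence $0\ne x^k\to0$ with*

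$$f(x^{k+1})\gtrsim\omega(\|x^k\|)\,\|x^k\|^{3+\alpha}\quad\text{for all large even }k.$$

*(c) Let $S$ be the exponential cone and $\nu=(0,0,1)$. Then some $F\in\mathcal Q_\alpha$ has a Newton sequence $0\ne x^k\to0$ with*

$$f(x^k)\asymp\|x^k\|^2,\qquad f(x^{k+1})\gtrsim\frac{\|x^k\|^{3+\alpha}}{\log^3(1/\|x^k\|)}\quad\text{for all large even }k.$$

**Proof.** Part (a) follows from Lemma 2.1(b).

For (b), put $p=(3+\alpha)/2$, $r_j=1/j$ and $t_j=\omega(r_j)^{1/p}r_j^2$. The pairs

$$y_j=(t_j,t_j^p),\qquad\xi_j=(pt_j^{p-1},0)$$

belong to $\Gamma(S)$. We have $y_j=O(r_j^2)$, and $\|\xi_j\|=p\,\omega(r_j)^{1-1/p}r_j^{1+\alpha}$ is both $O(r_j^{1+\alpha})$ and $o(r_j)$. Since $E(y_j)\ge\omega(r_j)r_j^{3+\alpha}$, Lemmas 3.1 and 2.1(a) prove (b).

For (c), put

$$u_j=(-1,\ 1/j,\ \exp(-j)/j)\in S,\qquad\xi_j=\exp(-j)\,(1,\ 1+j,\ 0).$$

The inequality $\exp(t)\ge\exp(-j)(1+j+t)$ shows that $\langle\nu-\xi_j,z\rangle\ge0$ on $S$, with equality on the ray through $u_j$. Define $r_j\in(0,1)$ by $\|\xi_j\|=r_j^{1+\alpha}/\log(1/r_j)$, and put $y_j=r_j^2u_j$. Then $(y_j,\xi_j)\in\Gamma(S)$ and $\log(1/r_j)\asymp j$. Hence

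$$\langle\nu,y_j\rangle\asymp r_j^2\|\xi_j\|/j^2\asymp r_j^{3+\alpha}/\log^3(1/r_j).$$

Apply Lemma 3.1 with $u=(-1,0,0)$, and then Lemma 2.1(a). $\square$

**Remark 3.2** Part (a) and Lemma 2.1(a) give $f(N(x))\lesssim f(x)^{(3+\alpha)/2}$ for $F\in\mathcal Q_\alpha$ and $x\in S$ near $0$. By (c), this exponent is also optimal. In particular, the iterates of GNEW can converge Q-quadratically while their merit values have Q-order only $3/2$. $\square$

Under second-order contact, the criterion (3.4) becomes an error bound.

**Theorem 3.3** *Suppose that $S$ has second-order contact, and let $0\le\alpha\le1$.*

*(a) If $C=\{0\}$, then $N(x)=0$ near $0$ for every $F\in\mathcal F_\alpha$. If $C\ne\{0\}$, then no order larger than four is valid.*

*(b) An order $\kappa\in(3+\alpha,4]$ is valid if and only if the error bound (2.5) holds with*

$$\theta=1-\frac{1+\alpha}{\kappa-2}.$$

**Proof.** (a) If $C=\{0\}$, compactness gives $\langle\nu,y\rangle\gtrsim\|y\|$ on $K$. By (2.2), every pair in $\Gamma(S)$ with small $\xi$ then has $y=0$. Lemma 2.1(b) gives the first assertion.

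Otherwise, take a unit vector $u\in C$, and let $(y,\xi)$ be given by (2.3) with $w=\delta u$. The point $y$ minimizes $\lambda\langle\nu,z\rangle+\frac12\|z-\delta u\|^2$ over $S$. Comparison with a point of $S$ within $O(\delta^2)$ of $\delta u$ gives

$$\|y-\delta u\|^2\lesssim\lambda\delta^2+\delta^4.$$

Fix a sufficiently small $\lambda$. For all small $\delta>0$ we obtain $\delta/2\le\|y\|\le\delta$ and $\|\xi\|\le\delta/\lambda$. Thus $E(y)\gtrsim\delta^2$ and $\rho(y,\xi)\lesssim\delta^{1/2}$, so (3.4) fails for $\kappa>4$.

(b) Put $q=1/(1-\theta)=(\kappa-2)/(1+\alpha)$, so that $q>1$.

*Sufficiency.* Let $(y,\xi)\in\Gamma(S)$ be small. There is a $z\in S$ within $O(\|y\|^2)$ of $\mathrm{Proj}_C(y)$. The definition of $\Gamma(S)$ and (2.5) give

$$\langle\nu,y\rangle\le\langle\nu,z\rangle+\langle\xi,y-z\rangle\lesssim\|y\|^2+\|\xi\|\,\|y\|^{1-\theta}\langle\nu,y\rangle^\theta.$$

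Considering which term on the right is larger, we obtain

$$E(y)\lesssim\|y\|^2+\|y\|\,\|\xi\|^q\le\rho^4+\rho^\kappa.$$

This is (3.4), because $\kappa\le4$.

*Necessity.* Assume (3.4). We first transfer it to the tangent cone, in the form

$$\langle\nu,u\rangle\lesssim\|u\|\,\|\xi\|^q\quad\text{for all }(u,\xi)\in\Gamma(K)\text{ with small }\xi.\tag{3.5}$$

Note that (2.2) and (2.3) also apply to $K$, and that $\Gamma(K)$ is invariant under positive scaling of $u$. We may therefore assume $\|u\|=1$ and $\varepsilon=\|\xi\|>0$. Put

$$\delta=\varepsilon^{2/(1+\alpha)},\qquad\psi(z)=-\langle\xi,z\rangle+\frac{\varepsilon}{2\delta}\|z-\delta u\|^2.$$

Let $y$ minimize $\frac12\langle\nu,z\rangle+\psi(z)$ over $S$. By second-order contact,

$$\tfrac12\langle\nu,y\rangle+\psi(y)\le\tfrac12\langle\nu,\delta u\rangle+\psi(\delta u)+O(\delta^2).$$

On the other hand, $\delta u$ minimizes $\langle\nu,z\rangle+\psi(z)$ over $K\supset S$. Hence

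$$\langle\nu,\delta u\rangle+\psi(\delta u)\le\langle\nu,y\rangle+\psi(y).$$

Adding the two inequalities gives $\delta\langle\nu,u\rangle\le\langle\nu,y\rangle+O(\delta^2)$.

With $\xi'=-2\nabla\psi(y)$, we have $(y,\xi')\in\Gamma(S)$ and

$$y+\frac{\delta}{2\varepsilon}\xi'=\delta\Big(u+\frac\xi\varepsilon\Big).$$

Minty's parametrization gives $\|y\|\le2\delta$ and $\|\xi'\|\le4\varepsilon$. So (3.4) yields $\langle\nu,y\rangle\lesssim\delta^{\kappa/2}$. Since $\kappa\le4$, it follows that $\langle\nu,u\rangle\lesssim\delta^{(\kappa-2)/2}=\varepsilon^q$. This proves (3.5).

Now let $h\in K\setminus C$ be a unit vector. Put $d=\mathrm{dist}(h,C)$ and $a=(h-\mathrm{Proj}_C(h))/d$. Then $\|a\|=1$, $\langle a,h\rangle=d$, and $\langle a,\cdot\rangle\le0$ on $C$. For $t>0$, let

$$y_t=\mathrm{Proj}_K(a-\nu/t),\qquad\xi_t=t(a-y_t).$$

By (2.3), $(y_t,\xi_t)\in\Gamma(K)$ with $\|y_t\|\le1$ and $\|\xi_t\|\le t$. By (2.2), all cluster points of $y_t$ as $t\to0$ lie in $C$. Since

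$$\|y_t\|^2=\langle a-\nu/t,y_t\rangle\le\langle a,y_t\rangle,$$

we conclude that $y_t\to0$.

The gradient of $\frac12\|\mathrm{Proj}_K(\cdot)\|^2$ is $\mathrm{Proj}_K$. Hence (3.5) gives

$$\frac{d}{dt}\,\frac12\|y_t\|^2=\frac{\langle\nu,y_t\rangle}{t^2}\le c\,\|y_t\|\,t^{q-2}\quad(0<t\le t_0),$$

where $c$ and $t_0$ do not depend on $h$. Integrating on the intervals where $y_t\ne0$, we obtain $\|y_t\|\le c\,t^{q-1}/(q-1)$. Since $h$ is a unit vector in $K$,

$$d-\langle\nu,h\rangle/t=\langle a-\nu/t,h\rangle\le\|y_t\|\lesssim t^{q-1}.$$

If $\langle\nu,h\rangle\le t_0^q$, the choice $t=\langle\nu,h\rangle^{1/q}$ gives (2.5). Otherwise (2.5) follows from $d\le1$. $\square$

**Corollary 3.1** *Suppose that $S$ is polyhedral, or that $S$ has second-order contact and strict complementarity holds. Then the order four is valid for every $\alpha\in[0,1]$. It is the largest valid order unless $C=\{0\}$.*

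**Proof.** In the first case, (2.5) holds with $\theta=1$ by Hoffman's error bound for linear inequalities [3]. In the second case, $K=C+(K\cap C^\perp)$, and compactness gives $\langle\nu,h\rangle\gtrsim\|h\|$ on $K\cap C^\perp$. Again (2.5) holds with $\theta=1$. Apply Theorem 3.3, together with Theorem 3.2(a) when $\alpha=1$. $\square$

Second-order contact cannot be omitted here, since the example in Theorem 3.2(b) satisfies strict complementarity. We next treat matrix inequalities, with no assumption of strict complementarity or nondegeneracy.

**Corollary 3.2** *Let $n\ge3$ and $S=\{x\in\Re^n\mid A(x)\succeq0\}$, where $A$ takes symmetric matrix values. Suppose that $A$ is affine, or that it is twice continuously differentiable, concave in the semidefinite order, and positive definite at some point. Then the order*

$$\kappa_n=\min\Big\{4,\ 2+\frac{1+\alpha}{1-2^{2-n}}\Big\}$$

*is valid. There are a linear $A$ and a vector $\nu$ for which no larger order is valid.*

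**Proof.** We first verify second-order contact. In the affine case, take $\hat x$ in the relative interior of $S$ and put $V_0=\mathrm{span}\,S$. The kernel of $A(\hat x)$ lies in that of $A(x)$ for every $x\in V_0$. Restricting $x$ to $V_0$ and the matrices to the range of $A(\hat x)$, we may assume $A(\hat x)\succ0$. In the other case such an $\hat x$ is given, and we put $V_0=\Re^n$.

Let $B(h)$ be the compression of the derivative $A'(0)h$ to $\ker A(0)$. Then

$$K\subset K':=\{h\in V_0\mid B(h)\succeq0\}.$$

Let $h\in K'$ be small. For a vector $v$, let $v'$ be its component in the range of $A(0)$. With positive constants $c_i$,

$$\langle v,A(h)v\rangle\ge c_1\|v'\|^2-c_2\|h\|\|v'\|\|v\|-c_2\|h\|^2\|v\|^2\ge-c_3\|h\|^2\|v\|^2.$$

By concavity, $(1-t)h+t\hat x\in S$ for some $t=O(\|h\|^2)$. This proves that $K=K'$ and that second-order contact holds. After appending diagonal entries that express $h\in V_0$, we may write $K=\{h\in\Re^n\mid B(h)\succeq0\}$ with $B$ linear.

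Next we follow the argument of Sturm [9], counting dimensions. We claim that for every subspace $V$ with $K\cap V=C$,

$$\mathrm{dist}(h,C)\lesssim\mathrm{dist}(h,V)^{2^{-m}}\quad(h\in K,\ \|h\|=1),\qquad m=\dim V-\dim C.\tag{3.6}$$

We use induction on $m$. Put $v=\mathrm{Proj}_V(h)$ and $\delta=\|h-v\|\le1$. Let $W$ be the orthogonal complement of the common kernel of the matrices in $B(V)$.

Suppose first that $B(v^0)$ is positive definite on $W$ for some $v^0\in V$. This includes the case $W=\{0\}$. The matrix $B(v)$ vanishes on $W^\perp$ and satisfies $B(v)\succeq-c\delta I$. Hence $v+c'\delta v^0\in C$ for a constant $c'$, and $\mathrm{dist}(h,C)\lesssim\delta$.

Otherwise, separation gives a nonzero $Z\succeq0$, with range in $W$, that is orthogonal to $B(V)$ in the trace inner product. Then

$$V'=\{z\in V\mid B(z)Z=0\}$$

is a proper subspace of $V$ containing $C$. In particular, this case does not occur for $m=0$. Since $B(h)\succeq0$,

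$$\|B(h)Z\|^2\lesssim\mathrm{tr}(B(h)Z)=\mathrm{tr}(B(h-v)Z)\lesssim\delta.$$

Thus $\|B(v)Z\|\lesssim\delta^{1/2}$, and so $\mathrm{dist}(h,V')\lesssim\delta^{1/2}$. The induction hypothesis for $V'$ proves (3.6).

If $C=\{0\}$, every order is valid. If $\nu=0$, then (2.5) is trivial. In the remaining case, take $V=\nu^\perp$, for which $m\le n-2$. Then (2.5) holds with $\theta=2^{2-n}$. Theorems 3.3 and 3.2(a) now show that $\kappa_n$ is valid.

For sharpness, we use the familiar chain of squarings (cf. [9]):

$$S=\Big\{x\in\Re^n\ \Big|\ \begin{pmatrix}x_1&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\ i=2,\dots,n-1\Big\},\qquad\nu=(0,\dots,0,1).$$

Here $K=S$, and $C$ is the ray through $(1,0,\dots,0)$. As $t\downarrow0$, the points $h=(1,t,t^2,t^4,\dots,t^{2^{n-2}})\in K$ satisfy

$$\|h\|\to1,\qquad\mathrm{dist}(h,C)\ge t,\qquad\langle\nu,h\rangle=t^{2^{n-2}}.$$

Hence (2.5) fails for every $\theta>2^{2-n}$. By Theorem 3.3, no order larger than $\kappa_n$ is valid. $\square$

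For $\alpha=0$ and $n=3,4,5$, the orders $\kappa_n$ are $4$, $10/3$ and $22/7$. Thus the order four already fails on an intersection of two second-order cone constraints in $\Re^4$.

Finally, we determine when the hypothesis (1.3) can be dropped.

**Theorem 3.4** *Let $0\le\alpha\le1$, $\tau>1+\alpha$ and $p=1+(1+\alpha)/\tau$. The following statements are equivalent.*

*(a) $N(x)=O(\|x\|^\tau)$ for every $F\in\mathcal F_\alpha$.*

*(b) $f(N(x))=O(\|x\|^{1+\alpha+\tau})$ for every $F\in\mathcal F_\alpha$.*

*(c) $\langle\nu,z\rangle\gtrsim\|z\|^p$ for $z\in S$ near $0$.*

**Proof.** Under (c), inequality (2.2) gives $\|y\|^{p-1}\lesssim\|\xi\|$ for small pairs in $\Gamma(S)$. Lemma 2.1(b) then gives (a). By (2.4), (a) implies (b).

Assume (b), and put $q=p/(p-1)=(1+\alpha+\tau)/(1+\alpha)$. Repeat the necessity argument of Theorem 3.1 with $\kappa=1+\alpha+\tau$ and with $\rho$ replaced by $(\|y\|+\|\xi\|)^{1/(1+\alpha)}$. Lemma 3.1 now supplies a mapping in $\mathcal F_\alpha$, which suffices. We obtain

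$$E(y)\lesssim(\|y\|+\|\xi\|)^q\quad\text{for small }(y,\xi)\in\Gamma(S).\tag{3.7}$$

Define

$$\varphi(w)=\max_{z\in S}\Big\{\langle w-\nu,z\rangle-\tfrac12\|z\|^2\Big\}.$$

Its gradient is $y=\mathrm{Proj}_S(w-\nu)$, and both $\varphi$ and $\nabla\varphi$ vanish at $0$. By (2.3) with $\lambda=1$ and (3.7), for small $w$,

$$\langle w,\nabla\varphi(w)\rangle-\varphi(w)=\langle\nu,y\rangle+\tfrac12\|y\|^2\lesssim\|w\|^q.$$

Hence $\frac{d}{dt}[\varphi(tw)/t]\lesssim t^{q-2}\|w\|^q$. Integration over $(0,1]$ gives $\varphi(w)\le c\|w\|^q$.

For small nonzero $z\in S$, take $w=\delta\|z\|^{p-2}z$. Then

$$\langle\nu,z\rangle+\tfrac12\|z\|^2\ge\langle w,z\rangle-\varphi(w)\ge(\delta-c\delta^q)\|z\|^p.$$

Fix $\delta>0$ with $\delta>c\delta^q$. Since $p<2$, statement (c) follows. $\square$

**Remark 3.3** Section 3 of [10] first introduces (1.3) as involving no loss of generality, although Theorem 3.1 there correctly lists it as a hypothesis. Take $\alpha=0$ and $\tau=2$ in Theorem 3.4. For given $S$, $x^*$ and $F(x^*)$, each of (1.3) and (1.4) holds for all continuously differentiable mappings with positive definite Jacobian exactly when

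$$\langle F(x^*),z-x^*\rangle\gtrsim\|z-x^*\|^{3/2}\quad\text{for }z\in S\text{ near }x^*.$$

For $\alpha=0$, the set in Theorem 3.2(b) has this property. So the exponent three is optimal even among problems on which quadratic convergence is automatic. $\square$

## 4. Concluding Remarks

Under the hypotheses of [10], the cubic estimate of the regularized gap function can be sharpened from $O$ to $o$, and in general no further. The worst-case order on a particular set is determined by (3.4). Under second-order contact, it is determined by the error bound for the critical cone. The loss from four to three therefore reflects the geometry of the constraints. It occurs only for non-Lipschitz Jacobians, and it does not affect the eventual acceptance of unit steps by GNEW.

Two questions remain. The mappings in Lemma 3.1 are generally not gradients, and we have not shown that (3.4) remains necessary when $F$ is required to be a gradient. Also, our lower bounds are attained at every second iteration. It would be of interest to characterize the sets on which they can be attained at every iteration.
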